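# Economization of Monomials in Many Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the degree of a multivariate monomial can be lowered while the uniform error stays a small fraction of its norm, with no restriction on the number of variables. For nonnegative monomials of degree $n$, the degree needed in the worst case is of order $n^{2/3}$ on the simplex and on the euclidean ball, and of order $n/(\log n)^{1/3}$ on the cross-polytope. On an interval or a hypercube, it is known to be of order $n^{1/2}$. We determine the order for every $\ell_p$-ball and for relative errors down to $e^{-n}$. The exponent has a corner at $p=4/3$ and a jump at $p=2$.

## 1 Introduction

On $[-1,1]$, the monomial $x^n$ is close to polynomials of lower degree. Two classical facts express this:

- lowering the degree by one costs an error of only $2^{1-n}$, which is Chebyshev's theorem;
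- for a fixed small error, the degree can be lowered to order $\sqrt n$ and no further, as shown by Newman and Rivlin [8].

Dressler, Foucart, Joldes, de Klerk, Lasserre, and Xu [6] studied the multivariate version of the first fact on the hypercube, the euclidean ball, the cross-polytope, and the simplex. Dividing the errors they report by the norm of the monomial reveals marked differences between these domains. For $x_1^2x_2^2x_3^2$, the relative error is $1/8$ on the hypercube, $3/8$ on the ball, and about $0.48$ on the cross-polytope. This suggests asking for the multivariate version of the second fact: *how low can the degree of a monomial be brought on each domain?*

Let $\mathcal P_m$ denote the polynomials of total degree at most $m$. Let $E_m(g,\Omega)$ be the distance from $g$ to $\mathcal P_m$ in the uniform norm $\|\cdot\|_\Omega$, and put
$$\deg_\tau(g,\Omega):=\min\{m: E_m(g,\Omega)\le e^{-\tau}\|g\|_\Omega\}.$$
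Three choices make the question precise.

- *The domains* are the simplex $S=\{x\in\mathbb R^d: x_i\ge0,\ \sum x_i\le1\}$ and the unit balls $B_p$ of $\ell_p^d$. Thus $B_1$ is the cross-polytope, $B_2$ the euclidean ball, and $B_\infty$ the hypercube.
- *The monomials* are those that are nonnegative on the domain. Otherwise the worst case on $B_p$ is trivial, since averaging over sign changes shows that no polynomial of lower degree approximates $x_1\cdots x_d$ better than zero does.
- *The dimension* $d$ is arbitrary.

We therefore study
$$D_S(n,\tau):=\max_{d,\ |k|=n}\deg_\tau(x^k,S),\qquad D_p(n,\tau):=\max_{d,\ |k|=n}\deg_\tau(x^{2k},B_p).$$
Theorem 4 determines these quantities for all $1\le\tau\le n$, up to constants depending only on $p$. For fixed $\tau$, the orders are as follows.

| cross-polytope | $1<p\le\frac43$ | $\frac43\le p<2$ | ball and simplex | $2<p\le\infty$ |
|---|---|---|---|---|
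| $n/(\log n)^{1/3}$ | $n^{1/p}$ | $n^{1/2+1/(3p)}$ | $n^{2/3}$ | $n^{1/2}$ |

Section 2 recalls duality, reduces the problem to a single monomial, and reviews the known cases. Section 3 describes our two tools. Section 4 proves the theorem domain by domain, and Section 5 lists what remains open.

Throughout, $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

## 2 Prior Knowledge

### 2.1 The dual formulation

Call a signed measure $\lambda$ on $\Omega$ *$m$-feasible* if it has total variation at most one and annihilates $\mathcal P_m$. The duality behind extremal signatures (see [6, Section 2.1]) states that
$$E_m(g,\Omega)=\max\{\lambda(g):\lambda\text{ is $m$-feasible}\}.\tag{1}$$
We will also apply $\lambda$ to complex-valued functions.

### 2.2 Two reductions

Set $\mathbf 1=(1,\dots,1)$ and
$$K_p:=\{x\in\mathbb R^n:\|x\|_p\le n^{1/p}\},\qquad f(x):=x_1^2\cdots x_n^2 .$$
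The sets $K_p$ decrease as $p$ grows, and $\|f\|_{K_p}=f(\mathbf 1)=1$. By averaging, approximants to $f$ may be taken symmetric and even in each variable. Averaging over signs and substituting $y_i=x_i^2$, as in [14], also gives $D_2=2D_S$.

**Proposition 1.** One has $D_p(n,\tau)=\deg_\tau(f,K_p)$. Moreover, if $1\le\tau\le n$ and $j=\lfloor\tau\rfloor$, then
$$D_p(n,\tau)\ge j\,D_p(\lfloor n/j\rfloor,1)\ge j.$$

*Proof.* Given $|k|=n$, let $\iota(x)\in\mathbb R^n$ list $(n/k_i)^{1/p}x_i$ exactly $k_i$ times, for each $i$ with $k_i>0$. Then $\mathbf 1\in\iota(B_p)\subseteq K_p$, so $f\circ\iota=x^{2k}/\|x^{2k}\|_{B_p}$. Composing approximants with the linear map $\iota$ gives $\deg_\tau(x^{2k},B_p)\le\deg_\tau(f,K_p)$. Equality holds for $k=\mathbf 1$.

The second claim is the usual tensor product argument. Let $D=D_p(\lfloor n/j\rfloor,1)$, which is positive because constants give an error of at least $1/2$. In dimension $\lfloor n/j\rfloor$, (1) provides a $(D-1)$-feasible measure with $\lambda(f)>1/e$. Take the product of $j$ copies, with point masses at $1$ in the leftover coordinates. This measure lives on $K_p$, is $(jD-1)$-feasible, and gives $f$ a value exceeding $e^{-j}\ge e^{-\tau}$. ∎

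### 2.3 Known cases

**The hypercube.** On $\{0,1\}^n$, the product $y_1\cdots y_n$ is the AND function. It can be approximated within $e^{-\tau}$ in degree $O(\sqrt{n\tau})$, and this is optimal [9, 5]. A multilinear approximant has the same error on all of $[0,1]^n$. The case $p=\infty$ of our theorem is therefore known.

**The simplex.** On the integer points of $\{y\ge0,\ \sum y_i=n\}$, the same product tests whether a list of $n$ symbols with multiplicities $y_i$ has distinct entries. Aaronson and Shi [1] and Ambainis [2] showed that this requires degree of order $n^{2/3}$. Our lower bound for the simplex is thus essentially theirs, and we include a short direct proof. The matching upper bounds of Ambainis [3] and Sherstov [12] control the approximant only at integer points. For approximation on the whole simplex when the degree drops by one, see [14] and [6].

**The cross-polytope.** Apart from the low-degree computations in [6], we know of no earlier results on this question for $1\le p<2$.

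## 3 Description of the Method

For upper bounds, we fix an $m$-feasible $\lambda$ on $K_p$ and deform $f$ analytically, through functions bounded by one on $K_p$, into functions of slow growth in $\mathbb C^n$. The measure $\lambda$ nearly annihilates the latter, and this smallness propagates back to $f$. Continuation from an easy parameter value is also the idea of Barvinok's interpolation method [4]. Here the work lies in finding the best deformation for each domain.

We use the two-constants theorem [11, Section 4.3]. Suppose that $g$ is holomorphic with $|g|\le1$ on a planar domain, and that $|g|\le e^{-A}$ on a closed segment in it, where $A\ge0$. Then $|g(w_0)|\le e^{-\vartheta A}$, where $\vartheta>0$ is the harmonic measure of the segment at $w_0$. For the half-plane $\Pi=\{\operatorname{Re}w>0\}$ and $R\ge2$, this gives
$$|g|\le1\text{ on }\Pi,\quad |g|\le e^{-A}\text{ on }[R,2R]\quad\Longrightarrow\quad|g(1)|\le e^{-cA/R}.\tag{2}$$
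Indeed, the harmonic measure of $[1,2]$ at $1/R$ is at least $c/R$ by Hopf's lemma.

Write $\|F\|_*:=\max\{|F(z)|:z\in\mathbb C^n,\ \|z\|_p\le2n^{1/p}\}$.

**Lemma 2.** Let $F_w(z)$ be holomorphic on $\Pi\times\mathbb C^n$, with $|F_w|\le1$ on $K_p$ for all $w\in\Pi$. Suppose that $\|F_w\|_*\le e^{m/3}$ for $w\in[R,2R]$, where $R\ge2$. Then $|\lambda(F_1)|\le e^{-cm/R}$ for every $m$-feasible $\lambda$.

*Proof.* By Cauchy's estimate, the homogeneous part of $F_w$ of degree $\ell$ is at most $2^{-\ell}\|F_w\|_*$ on $K_p$. Hence $|\lambda(F_w)|\le2^{-m}e^{m/3}\le e^{-m/3}$ on $[R,2R]$. Now apply (2). ∎

For lower bounds, we pass from real to complex growth with no loss depending on the dimension.

**Lemma 3.** Let $F$ be a polynomial on $\mathbb R^J$ with $\log|F(x)|\le\varphi(\|x\|_p)$, where $\varphi\ge0$ is nondecreasing and $\gamma:=\int_0^\infty\varphi(y)y^{-2}dy<\infty$. Then $|F(z)|\le e^{30\gamma\|z\|_p}$ on $\mathbb C^J$.

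*Proof.* Let $v$ be a real unit vector, and bound $\log|F(\zeta v)|$ by the Poisson integral of $\varphi(|y|)$. The range $|y|\le2|\zeta|$ contributes at most $\varphi(2|\zeta|)\le2\gamma|\zeta|$. Elsewhere the kernel is at most $4|\zeta|/(\pi y^2)$. Thus $|F(\zeta v)|\le e^{5\gamma|\zeta|}$, and the homogeneous parts satisfy $|F_\ell(v)|\le(5e\gamma)^\ell/\ell!$. The standard complexification formula (compare [7])
$$F_\ell(z)=\frac{2^\ell}{2\pi}\int_0^{2\pi}F_\ell(\operatorname{Re}(e^{i\alpha}z))\,e^{-i\ell\alpha}\,d\alpha$$
gives $|F_\ell(z)|\le(10e\gamma\|z\|_p)^\ell/\ell!$. Summing over $\ell$ finishes the proof. ∎

## 4 New Results

For $s\ge1$, define
$$\Phi_p(s):=\begin{cases}s/(\log es)^{1/3},&p=1,\\ s^{1/p},&1<p\le4/3,\\ s^{1/2+1/(3p)},&4/3\le p\le2,\\ s^{1/2},&2<p\le\infty.\end{cases}$$

**Theorem 4.** For $1\le p\le\infty$ and $1\le\tau\le n$,
$$c\,\tau\,\Phi_p(n/\tau)\le D_p(n,\tau)\le C\,\tau\,\Phi_p(n/\tau).$$
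In particular, $D_S(n,\tau)$ is of order $n^{2/3}\tau^{1/3}$ and $D_1(n,\tau)$ is of order $n/(\log(en/\tau))^{1/3}$.

Each case is proved in two steps.

In the *first step*, we assume that $s:=n/\tau$ is large, that $m\ge C\tau\Phi_p(s)$ with $C$ large, and that $\lambda$ is $m$-feasible on $K_p$. We show that $|\lambda(f)|\le e^{-c\tau}$. The upper bound follows from (1) on replacing $\tau$ by a constant multiple. For bounded $s$, one simply takes $m=2n$.

In the *second step*, we assume that $n$ is large and that $P\in\mathcal P_m$ is even in each variable with $\|f-P\|_{K_p}\le1/e$. We show that $m\ge c\,\Phi_p(n)$. The lower bound follows from Proposition 1.

For a univariate function $\phi$, we write $\phi^\otimes(x):=\phi(x_1)\cdots\phi(x_n)$.

### 4.1 The euclidean ball and the simplex

*Proof of Theorem 4 for $p=2$. First step.* Consider
$$G_t(x):=\prod_{i=1}^n\big(1+t(x_i^2-1)\big),\qquad t\in U:=\{t:|1-t|<1,\ |(1-t)e^t|<1\}.$$
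Up to $t\mapsto1-t$, the set $U$ is the interior of Szegő's curve [13]. It contains $(0,1]$. By Rouché's theorem, $(1-t)e^t$ maps it conformally onto the unit disk. Note that $G_1=f$.

For $t\in U$ and $a=\operatorname{Re}t>0$, we claim that $|1+tu|\le e^{au}$ for all $u\ge-1$. After squaring, this amounts to
$$|t|^2\le\frac{e^{2au}-1-2au}{u^2}=4a^2\int_0^1(1-y)e^{2auy}\,dy .$$
The right side increases with $u$, and the case $u=-1$ holds by the definition of $U$. This proves the claim. Since $\sum(x_i^2-1)\le0$ on $K_2$, we obtain
$$|G_t|\le1\text{ on }K_2\qquad(t\in U).\tag{3}$$

Define $t(w)\in U$ by $(1-t)e^t=(w-1)/(w+1)$, so that $t(1)=1$. For real $w\ge R$, the inequality $(1-t)e^t\le1-t^2/2$ gives $0<t\le2/\sqrt R$. Hence $\|G_{t(w)}\|_*\le e^{5tn}\le e^{10n/\sqrt R}$. With $R=s^{2/3}$ and $m\ge30\tau s^{2/3}$, Lemma 2 yields $|\lambda(f)|\le e^{-c\tau}$.

*Second step.* For later use, we prove slightly more:
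$$Q\in\mathcal P_m,\quad|Q-y_1\cdots y_n|\le0.4\ \text{ on }\{y\ge0,\ \textstyle\sum y_i\le n\}\quad\Longrightarrow\quad m>n^{2/3}/1000.\tag{4}$$
We may assume that $Q$ is symmetric, and necessarily $m\ge1$. In the spirit of [1], evaluate $Q$ at the point with $j$ coordinates equal to $n/j$ and the others zero. The $\ell$th power sum equals $n(n/j)^{\ell-1}$ there. So the value is $q(n/j)$ for one polynomial $q$ of degree at most $m$. We have $q(1)\ge0.6$, and $|q(n/j)|\le0.4$ for $j<n$.

Suppose that $j_0:=1000m\le n^{2/3}$. Put $T=n/j_0-1\ge n/(2j_0)$ and
$$g(r)=q(1+Tr^2)(1-r^2)^m,\qquad r_j=\sqrt{(n/j-1)/T}\quad(j_0\le j\le n).$$
The nodes $r_j$ run from $1$ to $0$. Treating $j\le n/2$ and $j>n/2$ separately, we find
$$r_{j-1}-r_j\le\frac{n}{j\sqrt{T(j-1)(n-j+1)}}\le\frac4{j_0}.$$

Let $|g|$ attain its maximum $\|g\|\ge0.6$ over $[-1,1]$ at $r_*\ge0$. We have $|q(1+Ty)|\le2^m\|g\|$ on $[0,1/2]$. By Chebyshev's growth inequality, $|q(1+Ty)|\le12^m\|g\|$ on $[0,1]$. This forces $1-r_*^2\ge1/12$.

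Within distance $4/j_0$ of $r_*$, Bernstein's inequality now gives $|g'|\le16m\|g\|$. So some node with $j<n$ has $|g(r_j)|\ge0.9\|g\|>0.4$, a contradiction. ∎

The bound for the simplex extends well beyond monomials.

**Corollary 5.** Let $\Omega\subset\mathbb R^d$ be compact and convex. Let $X(x)$ be a symmetric $n\times n$ matrix that depends affinely on $x$ and is positive semidefinite on $\Omega$. Then $\deg_\tau(\det X,\Omega)\le Cn^{2/3}\tau^{1/3}$ for $1\le\tau\le n$, with $C$ absolute. This applies in particular to any product of $n$ affine functions that are nonnegative on $\Omega$.

*Proof.* Let $x_*$ maximize $\det X$ on $\Omega$. We may assume that the maximum is positive and, after a congruence, that $X(x_*)$ is the identity. The first-order condition gives $\operatorname{tr}X\le n$ on $\Omega$. So the eigenvalues of $X(x)$ lie in the simplex of (4). A symmetric approximant to $y_1\cdots y_n$, evaluated at these eigenvalues, is a polynomial in $x$ of no larger degree. ∎

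### 4.2 The hypercube and the range $p>2$

*Proof of Theorem 4 for $p>2$. First step.* Let $q=\min(p,4)/2$, so that $\sum|x_i|^{2q}\le n$ on $K_p$. For $u\ge-1$, $|t|\le1$, and $a=\operatorname{Re}t\ge0$, we have
$$\log|1+tu|\le au+|t|^q\min(u^2,|u|^q),\qquad u+c_q\min(u^2,|u|^q)\le\frac{(1+u)^q-1}{q}.$$
For $|u|\le1$, the first inequality follows from $\log(1+y)\le y$. For $u\ge1$, it follows from $|1+tu|^2\le(1+2au)(1+|tu|^2)$. The second holds for some $c_q>0$ by strict convexity and the behavior at $0$ and $\infty$.

Hence $|G_t|\le1$ on $K_p$ whenever $|t|\le1$ and $|t|^q\le c_qa$. The last condition reads $|1/t|^{2-q}\le c_q\operatorname{Re}(1/t)$.

Set $1/t(w)=L\,(1+w+(1+w)^{2-q})$. On $\Pi$,
$$\operatorname{Re}(1/t)\ge cL|1+w|^{2-q},\qquad|1/t|\le2L|1+w|.$$
So both conditions hold for all $L\ge L_1$, where $L_1\ge1$ is a constant. For real $w\ge R$, we have $\|G_{t(w)}\|_*\le e^{5n/R}$. Lemma 2 with $R=\sqrt s$ gives $|\lambda(G_{t(1)})|\le e^{-c\tau}$.

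As $L$ ranges over $[L_1,2L_1]$, the point $t(1)$ covers a fixed segment of $U$. By (3) and the two-constants theorem on $U$, we get $|\lambda(G_1)|\le e^{-c\tau}$.

*Second step.* The polynomial $P(\sqrt y\,\mathbf 1)$ is within $1/e$ of $y^n$ on $[0,1]$. It is bounded by $2$ and changes by more than $0.1$ on $[1-2/n,1]$. Markov's inequality gives $m\ge c\sqrt n$. ∎

### 4.3 The cross-polytope and the range $p\le4/3$

The family $G_t$ is too large on $K_p$ when $p<2$. We build a replacement, valid for all $1\le p<2$, from a single entire function. Write
$$[v]:=\min(|v|,1),\qquad\Sigma:=\{|\arg v|\le\pi(1-1/p)\},\qquad\Sigma':=\Sigma\cap\{|\arg v|\le\pi/4\},$$
where both sectors include $0$.

**Lemma 6.** There is an entire function $b$, real on $\mathbb R$, with $b(v)=v+O(v^2)$ at the origin, such that
$$|b(v)|\le Ce^{C|v|^{p/2}}\text{ on }\mathbb C,\qquad|1-b^2|\le1\text{ on }\Sigma'.$$
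If $p>1$, one can also arrange that $|1-b(v)|\le1-c[v]$ on $\Sigma$.

*Proof.* For $p=1$, take $b(v)=\sin^2\sqrt v$.

For $p>1$, let $\mathcal E(z)=\sum_jz^j/\Gamma(1+2j/p)$ be the Mittag-Leffler function. It satisfies $|\mathcal E(z)|\le Ce^{|z|^{p/2}}$, and $\mathcal E(-v)$ is bounded on $\Sigma$ [10, Theorems 1.5 and 1.6]. Therefore
$$b_Y(v):=\int_0^Ye^{-r}\big(1-\mathcal E(-r^{2/p}v)\big)\,dr$$
converges uniformly on $\Sigma\cup\{|v|\le1/2\}$ as $Y\to\infty$. Termwise integration and analytic continuation identify the limit as $b_\infty(v)=v/(1+v)$.

Given $\eta>0$, take $b=b_Y/b_Y'(0)$ with $Y$ large. Since $b-b_\infty$ has a double zero at the origin, Schwarz's lemma gives $|b-b_\infty|\le\eta[v]^2$ on $\Sigma$.

On $\Sigma$, we have $|b_\infty|\le[v]$ and $|1-b_\infty|\le1-c[v]$. On $\Sigma'$, the identity
$$|1+v|^4-|1+2v|^2=2\operatorname{Re}v^2+4|v|^2\operatorname{Re}v+|v|^4$$
gives $|1-b_\infty^2|\le1-c[v]^3$. The claims follow once $\eta$ is small. ∎

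Let $h(x)=(x-1)^2/(x+1)$. We say that an even function $\phi$ has *margin* $\delta\in\mathbb R$ if, for some $a\ge\delta$,
$$\log|\phi(x)|\le a(x-1)-\delta h(x)\qquad(x\ge0).$$
Margins add under multiplication. Differentiation shows that $x^2$ has margin $1$, with $a=2$. If $\phi$ has margin $\delta\ge0$, then
$$|\phi^\otimes(x)|\le\exp\Big(-\delta\sum_ih(|x_i|)\Big)\le1\qquad(x\in K_1\supseteq K_p).\tag{5}$$

Let $\Delta=\{|z-1|\le2\}$, and define
$$\Psi_\kappa:=1-\kappa b^2,\qquad\phi_{t,\kappa}(x):=\frac{\Psi_\kappa(t(x^2-5/4))}{\Psi_\kappa(-t/4)}.$$
For $0\le\kappa\le1/4$, Lemma 6 gives $|\Psi_\kappa|\le1$ on $\Sigma'$.

**Lemma 7.** (a) Let $g$ be even on $\mathbb R$ and holomorphic near $\Delta$, with $g(1)=1$. Suppose that $|g-1|\le\eta$ on $\Delta$ and $|g(x)|\le e^{\eta x}$ for $x\ge2$. Then $g$ has margin $-C(\eta+\eta^2)$.

(b) There is a constant $L_0\ge1$ with the following property. Let $0\le\kappa\le1/4$ and $\delta=\kappa\operatorname{Re}t^2$, and suppose that
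$$\operatorname{Re}t^2\ge L_0|t|^3,\qquad\log|\Psi_\kappa(ty)|\le\delta\sqrt y/16\quad(y\ge0).$$
Then $\phi_{t,\kappa}$ has margin $\delta/4$.

*Proof.* If $r$ is holomorphic with $r(1)=0$ and $|r|\le\eta$ on $\Delta$, then for $x\in[0,2]$,
$$|r'(1)|\le\tfrac\eta2,\qquad|r(x)|\le\tfrac\eta2|x-1|,\qquad|r(x)-r'(1)(x-1)|\le\tfrac\eta2(x-1)^2.\tag{6}$$

(a) Take $a=\operatorname{Re}g'(1)$. On $[0,2]$, combine (6) with $\log|g|\le\operatorname{Re}(g-1)+|g-1|^2/2$ and $(x-1)^2\le3h(x)$. On $[2,\infty)$, use $x\le6h(x)$.

(b) The hypothesis forces $|t|\le1/L_0$. On $\Delta$,
$$\log\phi_{t,\kappa}(z)=\kappa t^2(z^2-1)(\tfrac32-z^2)+r(z),$$
where $r(1)=0$ and $|r|\le C\kappa|t|^3\le\delta/2$ if $L_0$ is large. Moreover,
$$(x^2-1)(\tfrac32-x^2)=(x-1)-(x-1)^2(x^2+2x+\tfrac12).$$
By (6), the required inequality holds on $[0,2]$ with $a=\delta+\operatorname{Re}r'(1)\ge3\delta/4$.

For large $L_0$ we also have $-\log|\Psi_\kappa(-t/4)|\le\delta/8$. So, for $x\ge2$,
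$$\log|\phi_{t,\kappa}(x)|\le\delta x/16+\delta/8\le\delta(x-1)/4.$$
This suffices because $h(x)\le x-1$ there. ∎

*Proof of Theorem 4 for $1\le p\le4/3$. First step.* Up to and including (8), the argument holds for all $1\le p<2$. With $L$ a large constant and $\rho=\min(2-2/p,1/2)$, define on $\Pi$
$$t(w):=\begin{cases}\big(L+L^{-1}\log(1+w)\big)^{-2/3},&p=1,\\ (L+w^\rho)^{-1},&p>1.\end{cases}$$
Lemma 7(b) applies to $t=t(w)$ for every $\kappa\in[1/8,1/4]$.

- If $p>1$, then $t\in\Sigma'$ and $\operatorname{Re}t^{-2}\ge L^2+L|w|^\rho\ge L/|t|$. Hence $\operatorname{Re}t^2\ge L|t|^3$.
- If $p=1$, then $|t|\le L^{-2/3}$ and $|\arg\sqrt t|\le|t|^{3/2}/L$. Hence $\operatorname{Re}t^2\ge|t|^2/2$ and $|\operatorname{Im}\sqrt t|\le|t|^2/L$. The trigonometric polynomial $1-\kappa\sin^4$ is bounded by one on $\mathbb R$, so $\log|\Psi_\kappa(ty)|\le4|t|^2\sqrt y/L$.

In both cases, $\phi_{t(w),\kappa}$ has margin $c|1+w|^{-3/2}$.

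Put $\beta(w)=8/(1+w)^3$. By Lemma 7(a) with $\eta=C|\beta|^{1/2}$, the function $1+\beta(w)(x^2-1)$ has margin $-C|1+w|^{-3/2}$. So for a fixed large integer $M$,
$$\psi_{w,\kappa}(x):=\phi_{t(w),\kappa}(x)^M\,\big(1+\beta(w)(x^2-1)\big)$$
has margin $0$ for all $w\in\Pi$. Also, $\psi_{1,\kappa}=x^2\phi_{t(1),\kappa}^M$ has margin $1$.

We claim that it is enough to prove
$$|\lambda(\psi_{1,\kappa}^\otimes)|\le e^{-c\tau}\qquad(1/8\le\kappa\le1/4).\tag{7}$$
Indeed, since $t(1)>0$, Lemma 7(b) applies to $\phi_{t(1),\kappa_0}$ for every $\kappa_0\in[0,1/4]$. For complex $\kappa$ near $\kappa_0$, the quotient $\phi_{t(1),\kappa}/\phi_{t(1),\kappa_0}$ is $1+O(|\kappa-\kappa_0|)$ on $\Delta\cup\mathbb R$, because $|b^2|\le2$ at all the arguments involved. By Lemma 7(a), the margin of $x^2$ absorbs this perturbation. Thus $|\lambda(\psi_{1,\kappa}^\otimes)|\le1$ for $\kappa$ in a fixed complex neighborhood of $[0,1/4]$. The two-constants theorem carries (7) to $\kappa=0$, where $\psi_{1,0}^\otimes=f$.

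The functions $\Psi_\kappa(v)$ and $1+v$ equal one at the origin, so they are bounded by $e^{C|v|^{p/2}}$. For real $w\ge R$, it follows that
$$\log\|\psi_{w,\kappa}^\otimes\|_*\le Cn\,t(R)^{p/2}.\tag{8}$$

For $p=1$, take $R=\sqrt s$. The right side of (8) is then at most $Cn/(\log s)^{1/3}$. For $1<p\le4/3$, take $R=s^{1/p}$. It is then at most $CnR^{1-p}=C\tau s^{1/p}$. In both cases, Lemma 2 gives (7).

*Second step.* Replace $P$ by $P/2$. Then $|P|\le1$ on $K_p$ and
$$P(\mathbf 1)-P(0,1,\dots,1)>1/8.\tag{9}$$
We control the growth of $P$ around $\mathbf 1$, passing from large scales to small ones. For real $x$, let
$$\operatorname{size}(x):=\sum_{i:\,x_i\ne1}(1+|x_i|^p),\qquad u(r):=\sup_{\operatorname{size}(x)\le r}\log^+|P(x)|,\qquad\mathcal I(r):=\int_r^\infty\frac{u(y)}{y^{1+1/p}}\,dy .$$
Chebyshev's growth inequality on lines through the origin gives
$$u(r)\le m\log(2+2r/n).\tag{10}$$
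Set $\theta=1/(5-4/p)$. Then $\theta=1$ if $p=1$, and $\theta<1/p$ otherwise.

**Claim.** There is a constant $C_0$ such that, for all sufficiently small $\omega>0$,
$$\omega^{-4}\le r\le n/12\quad\text{and}\quad330\,\mathcal I(2r)\le\omega\quad\Longrightarrow\quad u(r)\le C_0(\omega^4r)^\theta.\tag{11}$$

To prove it, let $\operatorname{size}(x)\le r$. Choose a set $V$ of $J=\lceil10r\rceil$ indices at which $x_i=1$. Let $F(z)$ be the value of $P$ when these coordinates of $x$ are replaced by $z\in\mathbb C^V$. Split the point mass at $1$ as
$$\delta_1=\mu+\nu,\qquad\mu=\tfrac34\delta_0+\tfrac14\delta_2 .$$
Then
$$P(x)=\sum_{I\subseteq V}\big(\nu^{\otimes I}\otimes\mu^{\otimes(V\setminus I)}\big)(F).\tag{12}$$
This splitting has two useful properties. First, $\mu$ has $p$th moment $2^p/4<0.63$, so it moves points into $K_p$. Second, $\nu$ annihilates $1$ and $z^2$. By Cauchy's estimate, every even polynomial $g$ therefore satisfies
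$$|\nu(g)|\le6\varrho^{-4}\max_{|z|\le\varrho}|g(z)|\qquad(\varrho\ge4).\tag{13}$$

Fix $I$. Call $z\in\{0,2\}^{V\setminus I}$, extended by zero, *good* if $\|z\|_p^p\le0.7J$. Let $z$ be good and $v\in\mathbb R^I$. If $\|v\|_p^p\le2r$, then the point at which $F(z+v)$ evaluates $P$ lies in $K_p$. Otherwise it has size at most $11\|v\|_p^p$. Lemma 3 applies with $\gamma\le11\,\mathcal I(2r)$, and gives
$$|F(z+\zeta)|\le e^{\omega\|\zeta\|_p}\qquad(\zeta\in\mathbb C^I).$$
The case $I=V$ of this estimate gives the same bound for all other $z$, with an extra factor $e^{2\omega J}$. By Hoeffding's inequality, these other $z$ have total $\mu^{\otimes(V\setminus I)}$-measure at most $e^{-cJ}\le e^{-2\omega J}$.

For $\ell=|I|\ge1$, apply (13) in each variable of $I$ with $\varrho=\ell^{1-1/p}/\omega$. The corresponding term of (12) is at most $2(6e\,\omega^4\ell^{4/p-4})^\ell$ in modulus, and the term with $I=\emptyset$ is at most $2$. Put $W=6e^2J\omega^4$. Since $\binom J\ell\le(eJ/\ell)^\ell$ and $\theta\le1$,
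$$|P(x)|\le2\sum_{\ell\ge0}\Big(\frac{W^{\theta\ell}}{\ell!}\Big)^{1/\theta}\le2\exp(W^\theta/\theta).$$
As $\omega^4r\ge1$, the claim follows.

Now let $\Lambda=\log n$ if $p=1$, and $\Lambda=1$ otherwise. Put $\omega=\varepsilon\Lambda^{-1/3}$ for a small constant $\varepsilon$, and suppose that $m\le\varepsilon\omega n^{1/p}$. Let $r\ge\omega^{-4}$. If the conclusion of (11) holds on the possibly empty interval $[r,n/12]$, then (10) gives
$$\mathcal I(r)\le C\omega^{4/p}\Lambda+Cmn^{-1/p}\le C\varepsilon\omega\le\omega/330 .$$
Descending through dyadic intervals from $n/12$, we obtain the conclusion of (11) down to $r_0:=\omega^{-4}$. Thus $u(r_0)\le C_0$ and $\mathcal I(r_0)\le\omega/330$.

Finally, let $g(y)=P(y,1,\dots,1)$. We have $\log|g(y)|\le C_0$ when $2|y|^p\le r_0$, and $\log|g(y)|\le u(2|y|^p)$ otherwise. Lemma 3, applied to $e^{-C_0}g$, gives $|g(z)|\le e^{C_0+\omega|z|}$. Hence $|g(1)-g(0)|\le C\omega$, which contradicts (9) for small $\varepsilon$. We conclude that $m>\varepsilon^2n^{1/p}\Lambda^{-1/3}$. ∎

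### 4.4 The range $4/3<p<2$

Here (8) is too weak. We insert a cutoff that equals almost one wherever $f$ is not negligible, and which permits a second deformation. As in [12], we expand it into products with controlled coefficients and treat each product with very high accuracy.

*Proof of Theorem 4 for $4/3<p<2$. First step.* We must prove (7). Fix $\kappa\in[1/8,1/4]$ and put
$$R=s^{2/3},\qquad R'=s^{1/(3p)-1/6},\qquad t_*=R^{-1/2},\qquad N=\tau R=t_*n .$$
Our assumption on $m$ reads $m\ge CNR'$.

For an integer $M'$, let $\Theta_\zeta(v)=\big(1-\tfrac12(1-\zeta)b(v)\big)^{M'}$. Lemma 6 implies that $|b(v)|\le C[v]$ on $\Sigma$. It also provides a constant $\zeta_0\in(0,1/2)$ such that
$$|\Theta_\zeta(v)|\le e^{-cM'[v]}\qquad(v\in\Sigma,\ |\zeta|=\zeta_0).$$

Fix such a $\zeta$ and $w\in[R,2R]$. Then $t:=t(w)\le t_*$, and $\beta:=\beta(w)$ satisfies $\beta^{p/2}\le Ct_*$. For $\sigma\in\Sigma$ with $|\sigma|\le2$, define
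$$\xi_\sigma(x):=\Theta_\zeta(\sigma t_*x^2)\,\phi_{\sigma t,\kappa}(x)^M\,\big(1+\beta(x^2-1)\big).$$
For real $x$, distinguishing $x^2\ge5/4$ from $x^2<5/4$ gives
$$\log|\phi_{\sigma t,\kappa}(x)|\le C[\sigma t_*x^2]+Ct_*.$$
For complex $x$, the last factor of $\xi_\sigma$ is at most $e^{Ct_*(1+|x|^p)}$ in modulus. We fix $M'$ large compared with $M$. Then, estimating complex growth as for (8),
$$|\xi_\sigma^\otimes|\le e^{CN}\text{ on }K_p,\qquad\log\|\xi_\sigma^\otimes\|_*\le Cn(|\sigma|t_*)^{p/2}+CN .$$

Take $\sigma=(2/(1+w'))^{2-2/p}$ with $w'\in\Pi$. For real $w'\ge R'$, the last bound is at most $CNR'$. Lemma 2, applied to $e^{-CN}\xi_\sigma^\otimes$ in the variable $w'$, gives
$$|\lambda(\xi_1^\otimes)|\le e^{CN-cm/R'}.\tag{14}$$

For real $x$, the numbers $b(t_*x_i^2)/2$ lie in $[0,1]$. Let $Z(x)$ be a sum of independent Bernoulli variables with these parameters, each used $M'$ times. Then
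$$\xi_1^\otimes(x)=\psi_{w,\kappa}^\otimes(x)\,\mathbb E\,\zeta^{Z(x)}.$$
Define the cutoff $\chi(x):=\mathbb P(Z(x)\le N')$, where $N'=\lceil C_1N\rceil$ and $C_1$ is a large constant.

If $\sum h(|x_i|)\le\tau$, then at most $3\tau$ coordinates satisfy $|x_i|\ge2$. So $\mathbb EZ(x)\le C(4t_*n+3\tau)\le CN$, and
$$1-\chi(x)\le2^{-N'}\,\mathbb E\,2^{Z(x)}\le2^{-N'}e^{CN}\le e^{-\tau}.$$
At the other points of $K_p$, (5) gives $|\psi_{1,\kappa}^\otimes|\le e^{-\tau}$. Hence
$$|(1-\chi)\,\psi_{1,\kappa}^\otimes|\le e^{-\tau}\quad\text{on }K_p.\tag{15}$$

The number $\lambda(\chi\psi_{w,\kappa}^\otimes)$ is the sum of the coefficients of $\zeta^0,\dots,\zeta^{N'}$ in the polynomial $\zeta\mapsto\lambda(\xi_1^\otimes)$. By (14) and Cauchy's estimate,
$$|\lambda(\chi\psi_{w,\kappa}^\otimes)|\le2\zeta_0^{-N'}e^{CN-cm/R'}\le e^{-cm/(2R')}\qquad(w\in[R,2R]).$$
Since $0\le\chi\le1$, the left side is at most one on all of $\Pi$. By (2),
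$$|\lambda(\chi\psi_{1,\kappa}^\otimes)|\le e^{-cm/(RR')}\le e^{-\tau}.$$
Together with (15), this gives $|\lambda(\psi_{1,\kappa}^\otimes)|\le2e^{-\tau}\le e^{-\tau/4}$, which is (7).

*Second step.* Outside $K_p$, Chebyshev's growth inequality gives $|P(x)|\le2(2\|x\|_pn^{-1/p})^m$. By Lemma 3,
$$|P(z)|\le2e^{\omega\|z\|_p},\qquad\omega:=60mn^{-1/p}.$$
For a multiindex with $|\alpha|=\ell\ge1$, use Cauchy's estimate with radii $\varrho\sqrt{\alpha_i}$, where $\varrho=\ell^{1-1/p}/\omega$. Since $\sum\alpha_i^{p/2}\le\ell$, the coefficient of $z^{2\alpha}$ in $P$ is at most $2e^\ell\varrho^{-2\ell}/\alpha!$ in modulus. On $K_2\subseteq K_p$, the homogeneous part of degree $2\ell$ is therefore at most
$$2e^\ell\varrho^{-2\ell}\,\frac{n^\ell}{\ell!}\le2\Big(\frac{e^2\omega^2n}{\ell^{\,3-2/p}}\Big)^\ell .$$
Discard the parts with $\ell>\ell_0:=\max\{7,\lceil(2e^2\omega^2n)^{p/(3p-2)}\rceil\}$. This changes $P$ by less than $0.02$ on $K_2$. What remains is a polynomial of degree at most $\ell_0$ in the variables $x_i^2$, within $0.4$ of $f$.

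By (4), $\ell_0>n^{2/3}/1000$. For large $n$, this gives $\omega^2n\ge cn^{2-4/(3p)}$, that is, $m\ge cn^{1/2+1/(3p)}$. ∎

## 5 Conclusion

In many variables, the square-root law of Newman and Rivlin survives on $\ell_p$-balls exactly when $p>2$. On the simplex and the euclidean ball, it is replaced by a two-thirds power. On the cross-polytope, even monomials can still be approximated in sublinear degree, but the worst-case gain is only the cube root of a logarithm.

Three questions remain. We have not determined whether $D_p(n,\tau)/\Phi_p(n)$ converges for fixed $\tau$. Our upper bounds go through duality and do not exhibit the approximants, although on the four domains of [6] the semidefinite procedure given there can be used to compute them for small $n$. Finally, we have treated the worst monomial of each degree, and it would be interesting to know how $\deg_\tau(x^k,\Omega)$ depends on the individual exponents.
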